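\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumerate,geometry,algorithm}

\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{definition}{Definition}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]

\newcommand{\bR}{\mathbb{R}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\tO}{\widetilde{\mathcal{O}}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\fh}{f_{\rm hi}}
\newcommand{\fl}{f_{\rm low}}
\newcommand{\tc}{\tilde c}
\DeclareMathOperator{\sgn}{sgn}

\title{A short proof of the complexity guarantees of a Newton-CG based
augmented Lagrangian method}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
He, Lu and Pong analyzed a Newton-CG based augmented Lagrangian method that
computes an $(\epsilon,\sqrt\epsilon)$-second-order stationary point of a
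nonconvex equality constrained problem, given a nearly feasible point. They
proved that it needs $\tO(\epsilon^{-7/2})$ inner iterations and
$\tO(\epsilon^{-7/2}\min\{n,\epsilon^{-3/4}\})$ operations under a constraint
qualification, and $\tO(\epsilon^{-11/2})$ inner iterations and
$\tO(\epsilon^{-11/2}\min\{n,\epsilon^{-5/4}\})$ operations without one. We give
a short proof of these bounds for the same algorithm and arbitrary tolerances
$(\epsilon_1,\epsilon_2)$. The two line search rules of the inner solver turn out
to be one rule, which accepts every trial step within a fixed radius. As a
result, of any two consecutive steps at least one is long. The outer loop is
handled by one chain of inequalities, with or without the constraint
qualification. For nonlinear constraints and $\epsilon_2\gg\sqrt{\epsilon_1}$, the
proof also yields better bounds than the original one.
\end{abstract}

\section{Introduction}

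This paper concerns the problem
\begin{equation}\label{prob}
\min_{x\in\bR^n}\ f(x)\quad{\rm s.t.}\quad c(x)=0,
\end{equation}
with possibly nonconvex $C^2$ functions $f:\bR^n\to\bR$ and $c:\bR^n\to\bR^m$.
First-order conditions do not exclude saddle points, so it is natural to ask how
much work is needed to compute an approximate second-order stationary point
(SOSP).

For unconstrained problems, Royer, O'Neill and Wright \cite{RNW} bounded this work
for a line search Newton-conjugate gradient (Newton-CG) method, and Curtis,
Robinson, Royer and Wright \cite{CRRW} did so for a trust-region method. Xie and
Wright \cite{XW} treated \eqref{prob} by placing the first of these inside a
proximal augmented Lagrangian (AL) method. He, Lu and Pong \cite{HLP} obtained
better bounds by combining a safeguarded AL method with a Newton-CG method that
uses the hybrid line search of \cite{XWb}. Their main result
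\cite[Theorems 4.4 and 4.5]{HLP}\footnote{Results in \cite{CRRW,HLP,RNW} are
numbered as in the arXiv versions.} is that the total numbers of inner iterations
and of Hessian-vector products spent on finding an $(\epsilon_1,\epsilon_2)$-SOSP
are
\begin{equation}\label{old}
\tO(\epsilon_1^{-2p}E)\quad\text{and}\quad
\tO\big(\epsilon_1^{-2p}E\min\{n,\epsilon_1^{-p/2}\epsilon_2^{-1/2}\}\big),
\qquad E:=\max\{\epsilon_1^{-2}\epsilon_2,\epsilon_2^{-3}\}.
\end{equation}
Here $p=2$ in general, and $p=1$ under a generalized linear independence
constraint qualification (GLICQ). The factor $\epsilon_1^{-2p}$ is absent when $c$
is affine.

Related work covers conic constraints \cite{HHLa}, expectation constraints
\cite{BK}, Newton-CG methods with other damping rules \cite{HHLb,ZZH}, quadratic
penalty methods for first-order points \cite{GG}, and other second-order methods
for \eqref{prob} \cite{DO,GEB}. These papers study different algorithms, and we
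know of no proof of \eqref{old} for the method of \cite{HLP} besides the original
one.

Much of that proof is devoted to the line search. It examines rejected trial
points, which may lie outside the region where the Hessian is Lipschitz
continuous, and it treats Newton directions and negative curvature directions
separately. This takes two lemmas with four cases each, auxiliary one-dimensional
minimizers, and an estimate of the decrease in terms of the next gradient. We
avoid all of this by examining only trial points close to the current iterate.
Our proof has three parts.

\begin{itemize}
\item Both line search rules have the form $F(x+s)<F(x)-\eta\mu\|s\|^2$, and every
trial step $s$ of either type lowers the quadratic model by at least
$\mu\|s\|^2$. By Taylor's theorem, every trial step within an explicit radius is
accepted.
\item A short accepted step must therefore be a full Newton step. It makes the
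gradient small, so the next step, if there is one, follows negative curvature and
is long. It suffices to count the long steps.
\item With or without the GLICQ, the penalty parameter times the $p$th power of
the constraint violation is bounded. One chain of inequalities then gives
termination, the number of outer iterations, and both bounds on the penalty
parameter.
\end{itemize}

The argument also replaces $\epsilon_1^{-2p}E$ in \eqref{old} by
$\epsilon_1^{-2p}\epsilon_2^{-3}$ and removes a convexity hypothesis. The only
results we quote are the guarantees from \cite{RNW} for two linear algebra
subroutines, which \cite{HLP} quotes as well. Table~\ref{tab} matches the two
proofs.

\begin{table}[ht]
\centering
\caption{The steps leading to \eqref{old}.}\label{tab}
\vspace{2mm}
\begin{tabular}{l|l|l}
\hline
Step & In \cite{HLP} & Here\\ \hline
Line search & Lemmas 6.1, 6.2, 6.3 & Lemma \ref{lem:ls}\\
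Inner iterations per subproblem & Theorem 3.1 & Theorem \ref{thm:inner}\\
Level sets of the subproblems & Lemmas 4.1, 6.4 & Lemma \ref{lem:sub}\\
Outer iterations and penalty bounds & Theorems 4.1, 4.3, Lemmas 6.5, 6.6
 & Lemma \ref{lem:outer}\\ \hline
\end{tabular}
\end{table}

Several ingredients are borrowed. That a model decrease of order
$\epsilon_H\|s\|^2$ forces short steps to succeed is the trust-region argument of
\cite[Lemmas 1, 2 and 8]{CRRW}; what we add is that it applies to the hybrid line
search as it stands. Charging a step that ends at a small gradient to the
following iteration is also done in \cite{CRRW,HLP}. The estimates of the
constraint violation are those of \cite{HLP}, rearranged, and they rest on a
restart device found in \cite{GY,LZ}. Bounding the time between penalty increases
is a standard technique, used in \cite{BM,HLP}.

Section~\ref{sec:not} fixes notation. Sections~\ref{sec:ncg} and \ref{sec:al}
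describe the inner and outer methods and state their complexity.
Section~\ref{sec:proof} contains the proofs, and Section~\ref{sec:future} raises a
question that they leave open.

\section{Notation and preliminaries}\label{sec:not}

Vector norms are Euclidean and matrix norms are spectral. The columns of
$\nabla c(x)$ are the gradients $\nabla c_i(x)$, the smallest eigenvalue of a
symmetric matrix $H$ is $\lambda_{\min}(H)$, and $\sgn(0)=1$. Constants in
$\cO(\cdot)$ never depend on the tolerances or on the iteration counter, and
$\tO(\cdot)$ also hides logarithmic factors.

\begin{definition}
A point $x$ is an $(\epsilon_1,\epsilon_2)$-SOSP of \eqref{prob} if, for some
$\lambda\in\bR^m$,
\begin{gather}
\|\nabla f(x)+\nabla c(x)\lambda\|\le\epsilon_1,\qquad \|c(x)\|\le\epsilon_1,
\label{first}\\
d^T\Big(\nabla^2f(x)+\sum_{i=1}^m\lambda_i\nabla^2c_i(x)\Big)d\ge-\epsilon_2\|d\|^2
\quad\text{whenever }\nabla c(x)^Td=0.\label{second}
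\end{gather}
\end{definition}

\section{The Newton-CG method for unconstrained optimization}\label{sec:ncg}

The inner solver is applied to a $C^2$ function $F:\bR^n\to\bR$ from a starting
point $u^0$. We analyze it under the following assumption.

\begin{assumption}\label{asp:F}
There are constants $D\ge0$ and $L\ge2$ such that $F(u^0)-\inf F\le D$ and
\[
\|\nabla^2F(x+s)-\nabla^2F(x)\|\le L\|s\|\qquad
\text{whenever }F(x)\le F(u^0)\text{ and }\|s\|\le1/L.
\]
\end{assumption}

\subsection{Two subroutines}\label{sec:sub}

Both subroutines take a symmetric matrix $H\in\bR^{n\times n}$ and a tolerance
$\varepsilon>0$. Each call uses
\begin{equation}\label{cost}
\tO\big(\min\{n,\,1+(\|H\|/\varepsilon)^{1/2}\}\big)
\end{equation}
products of $H$ with a vector.

The \emph{capped CG method}
\cite[Algorithm 1, Lemmas 1 and 3, and equation (8)]{RNW} also takes a vector
$g\ne0$ and an accuracy $\zeta\in(0,1)$.\footnote{It is stated in \cite{RNW} for
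$\varepsilon<1$, but its tests are invariant under a common rescaling of
$(H,g,\varepsilon)$.} It returns a vector $d\ne0$ that is either of type NC, with
$d^THd\le-\varepsilon\|d\|^2$, or of type SOL, with
\begin{equation}\label{sol}
d^T(H+2\varepsilon I)d\ge\varepsilon\|d\|^2,\qquad
\|(H+2\varepsilon I)d+g\|\le\varepsilon\|d\|/2.
\end{equation}
The two curvature inequalities are exit tests of the method. The bound on the
residual $w=(H+2\varepsilon I)d+g$ comes from the exit test
$3\kappa\|w\|\le\zeta\|g\|$, where the method maintains $\kappa\ge2$ with
$\|(H+2\varepsilon I)d\|\le\kappa\varepsilon\|d\|$. Indeed, this test gives
$2\kappa\|w\|\le\|g\|-\|w\|\le\kappa\varepsilon\|d\|$.

The \emph{minimum eigenvalue oracle} \cite[Lemma 2]{RNW} is the Lanczos method
with a fresh random starting vector \cite{KW}. It also takes $\delta\in(0,1)$,
which enters \eqref{cost} through a factor $\log(3n/\delta^2)$. It returns either a
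unit vector $v$ with $v^THv\le-\varepsilon/2$ or a certificate that
$\lambda_{\min}(H)\ge-\varepsilon$. For any input, it issues a false certificate
with probability at most $\delta$.

\subsection{The method and its complexity}

Algorithm~\ref{alg:ncg} restates \cite[Algorithm 1]{HLP}.

\begin{algorithm}[ht]
\caption{The Newton-CG method of \cite{HLP}}\label{alg:ncg}
Input: $u^0$, $\epsilon_g,\epsilon_H\in(0,1]$ and $\theta,\zeta,\eta,\delta\in(0,1)$.
Set $x=u^0$ and repeat the following, with $g=\nabla F(x)$ and $H=\nabla^2F(x)$.
\begin{enumerate}
\item If $\|g\|>\epsilon_g$, call the capped CG method with $\varepsilon=\epsilon_H$.
Otherwise call the oracle with $\varepsilon=\epsilon_H$, and return $x$ if it issues
a certificate.
\item If the vector obtained is of type SOL, call it $d$. Otherwise scale it to a
unit vector $v$, set $d=-\sgn(v^Tg)\,|v^THv|\,v$, and say that $d$ is of type NC.
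\item Replace $x$ by $x+td$, where $t$ is the first of $1,\theta,\theta^2,\dots$ such
that
\[
F(x+td)<F(x)-
\begin{cases}
\eta\epsilon_Ht^2\|d\|^2&\text{if $d$ is of type SOL},\\
\eta t^2\|d\|^3/2&\text{if $d$ is of type NC}.
\end{cases}
\]
\end{enumerate}
\end{algorithm}

The next theorem is proved in Section~\ref{sec:pf-ncg}.

\begin{theorem}\label{thm:inner}
Let Assumption~\ref{asp:F} hold, and put
\[
R:=(1-\eta)\epsilon_H/L,\qquad \ell:=\min\{\theta R,\ \epsilon_g/(3\epsilon_H)\}.
\]
Then Algorithm~\ref{alg:ncg} is well defined. It returns a point $x$ with
$F(x)\le F(u^0)$ and $\|\nabla F(x)\|\le\epsilon_g$ after at most
\begin{equation}\label{inner}
2+\frac{8D}{\eta\epsilon_H\ell^2}
=\cO\big(1+D\max\{L^2\epsilon_H^{-3},\ \epsilon_g^{-2}\epsilon_H\}\big)
\end{equation}
iterations, where the implied constant depends only on $\eta$ and $\theta$.
\end{theorem}

In \cite[Theorem 3.1]{HLP} the factor $L^2$ multiplies both terms of the maximum.
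This accounts for our improvement of \eqref{old}. A bound in which $L^2$
multiplies only $\epsilon_H^{-3}$ was obtained in \cite{HHLb} for a differently
damped method.

\section{The Newton-CG based AL method for problem \eqref{prob}}\label{sec:al}

Fix $\epsilon_1,\epsilon_2\in(0,1)$. The hypotheses below are those of \cite{HLP},
except that $\Omega$ need not be convex.

\begin{assumption}\label{asp:main}
The following hold with constants $\fh,\fl$ and $\gamma,\delta_f,\delta_c>0$ that do
not depend on $\epsilon_1,\epsilon_2$.
\begin{enumerate}[{\rm(a)}]
\item A point $z$ with $\|c(z)\|\le\epsilon_1/2$ and $f(z)\le\fh$ is given.
\item $f(x)+\gamma\|c(x)\|^2/2\ge\fl$ for all $x\in\bR^n$.
\item The set $\cS:=\{x:f(x)\le\fh+\delta_f,\ \|c(x)\|\le1+\delta_c\}$ is compact, and
$\nabla^2f$ and all $\nabla^2c_i$ are Lipschitz continuous on an open set
$\Omega\supseteq\cS$.
\end{enumerate}
\end{assumption}

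The \emph{GLICQ} is the additional condition that $\nabla c(x)$ has full column
rank at every $x\in\cS$. The method works with the shifted constraint function and
the AL functions
\[
\tc(x):=c(x)-c(z),\qquad
F_k(x):=f(x)+(\lambda^k)^T\tc(x)+\frac{\rho_k}2\|\tc(x)\|^2.
\]
It keeps $\|\lambda^k\|\le\Lambda$ for a fixed $\Lambda>0$, and starts from a fixed
penalty parameter
\begin{equation}\label{rho0}
\rho_0\ge\max\Big\{\frac{\Lambda^2}{2\delta_f},\
2\gamma+\frac{2\Lambda}{\delta_c}+\frac{2\Delta}{\delta_c^2}\Big\},
\qquad\Delta:=\fh-\fl+\gamma.
\end{equation}
Taking $x=z$ in (b) shows that $\Delta>0$.

\begin{algorithm}[ht]
\caption{The Newton-CG based AL method of \cite{HLP}}\label{alg:al}
Input: $\epsilon_1,\epsilon_2,\alpha,\delta\in(0,1)$, $r>1$, $\Lambda$, $\rho_0$, $z$,
$x^0\in\bR^n$, and $\lambda^0$ with $\|\lambda^0\|\le\Lambda$. For $k=0,1,2,\dots$:
\begin{enumerate}
\item Set $\nu_k=\min\{1,k\log_2r\}$. Let $u^0=x^k$ if $F_k(x^k)\le f(z)$, and $u^0=z$
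otherwise.
\item Obtain $x^{k+1}$ by running Algorithm~\ref{alg:ncg} on $F_k$ from $u^0$, with
$\epsilon_g=\epsilon_1^{\nu_k}$ and $\epsilon_H=\epsilon_2^{\nu_k}$.
\item Set $\tilde\lambda^{k+1}=\lambda^k+\rho_k\tc(x^{k+1})$. If $\nu_k=1$ and
$\|c(x^{k+1})\|\le\epsilon_1$, return $(x^{k+1},\tilde\lambda^{k+1})$.
\item Let $\lambda^{k+1}$ be the projection of $\tilde\lambda^{k+1}$ onto
$\{\lambda:\|\lambda\|\le\Lambda\}$.
\item Set $\rho_{k+1}=\rho_k$ if $k\ge1$ and $\|\tc(x^{k+1})\|\le\alpha\|\tc(x^k)\|$, and
$\rho_{k+1}=r\rho_k$ otherwise.
\end{enumerate}
\end{algorithm}

\begin{remark}
Algorithm~\ref{alg:al} is \cite[Algorithm 2]{HLP}, since the tolerances
$\max\{\epsilon_i,r^{k\log\epsilon_i/\log2}\}$ used there equal $\epsilon_i^{\nu_k}$.
The conditions placed on $\rho_0$ in \cite{HLP} are $\rho_0>2\gamma$,
$\Lambda^2/(2\rho_0)\le\delta_f$ and $\delta_{c,1}\le\delta_c$, where $\delta_{c,1}$ is
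the positive root $a$ of $(\rho_0-2\gamma)a^2=2\Lambda a+2\Delta$. Together they are
equivalent to \eqref{rho0}.
\end{remark}

We can now state the main theorem. It is proved in Section~\ref{sec:pf-al}.

\begin{theorem}\label{thm:main}
Let Assumption~\ref{asp:main} and \eqref{rho0} hold. Put $p=1$ if the GLICQ holds
and $p=2$ otherwise, and let
\[
T:=\begin{cases}
\max\{\epsilon_1^{-2}\epsilon_2,\ \epsilon_2^{-3}\}&\text{if $c$ is affine},\\
\epsilon_1^{-2p}\epsilon_2^{-3}&\text{otherwise}.
\end{cases}
\]
Then every run of Algorithm~\ref{alg:al} has the following properties.
\begin{enumerate}[{\rm(i)}]
\item It stops after $\cO(\log^2(2/\epsilon_1))$ outer iterations.
\item It performs $\tO(T)$ iterations of Algorithm~\ref{alg:ncg} in total.
\item It uses $\tO(T\min\{n,\epsilon_1^{-p/2}\epsilon_2^{-1/2}\})$ gradient evaluations
and Hessian-vector products.
\item Its output satisfies \eqref{first}. The output also satisfies \eqref{second}
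unless the last certificate of the oracle, issued at confidence level $1-\delta$,
is false.
\end{enumerate}
Moreover, if the $j$th oracle call of the run uses $\delta/(j(j+1))$ in place of
$\delta$, then {\rm(i)--(iii)} still hold, and the output is an
$(\epsilon_1,\epsilon_2)$-SOSP with probability at least $1-\delta$ over the whole
run.
\end{theorem}

\begin{remark}
\begin{enumerate}[(i)]
\item Since $\epsilon_2^{-3}\le E$, the theorem contains \eqref{old} and its affine
version, that is, all of \cite[Theorems 4.4 and 4.5]{HLP}. The choice
$(\epsilon_1,\epsilon_2)=(\epsilon,\sqrt\epsilon)$ gives the bounds in the abstract.
\item Statement (iv) corresponds to \cite[Theorem 4.2]{HLP}, whose proof obtains the
probability $1-\delta$ as the confidence level of the last oracle call. A
probability over the whole run has to account for all the calls, which is the
purpose of the final assertion.
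\end{enumerate}
\end{remark}

\section{Proof of the main results}\label{sec:proof}

\subsection{Proof of the main result in Section~\ref{sec:ncg}}\label{sec:pf-ncg}

Consider an iterate $x$ of Algorithm~\ref{alg:ncg} with search direction $d$, and
let $q(s):=g^Ts+s^THs/2$. Accepted steps decrease $F$, so $F(x)\le F(u^0)$. As
$R\le1/L$, Assumption~\ref{asp:F} and Taylor's theorem give, for $\|s\|\le R$,
\begin{equation}\label{taylor}
F(x+s)-F(x)\le q(s)+\frac L6\|s\|^3,\qquad
\|\nabla F(x+s)\|\le\|g+Hs\|+\frac L2\|s\|^2.
\end{equation}
A direction of type NC satisfies, by its construction,
\begin{equation}\label{nc}
g^Td\le0,\qquad d^THd=-\|d\|^3,\qquad\|d\|\ge\epsilon_H/2.
\end{equation}
Put $\mu:=\epsilon_H$ for type SOL and $\mu:=\|d\|/2$ for type NC. For both types
$\mu\ge\epsilon_H/4$, and the line search test for a trial step $s=td$ reads
\begin{equation}\label{test}
F(x+s)<F(x)-\eta\mu\|s\|^2.
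\end{equation}

\begin{lemma}\label{lem:ls}
Every $s=td$ with $0<t\le1$ and $\|s\|\le R$ satisfies \eqref{test}. In particular,
the line search terminates.
\end{lemma}

\begin{proof}
We have $g^Td\le0$ and $q(d)\le-\mu\|d\|^2$. For type NC this is immediate from
\eqref{nc}. For type SOL, let $b:=d^T(H+2\epsilon_HI)d$. Then \eqref{sol} gives
$g^Td\le-b+\epsilon_H\|d\|^2/2\le-b/2\le0$, and so
$q(d)=g^Td+b/2-\epsilon_H\|d\|^2\le-\epsilon_H\|d\|^2$.

Since $t\ge t^2$, it follows that $q(s)\le t^2q(d)\le-\mu\|s\|^2$. Also
$L\|s\|/6\le(1-\eta)\epsilon_H/6<(1-\eta)\mu$. The first inequality in
\eqref{taylor} now gives \eqref{test}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:inner}]
Call an accepted step $s=td$ \emph{short} if $\|s\|\le\ell$, and \emph{long}
otherwise. Let $s$ be short. Then $t=1$, since otherwise the previous trial step
$s/\theta$, of length at most $R$, would have been accepted. Thus
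$\|d\|\le\ell\le R<\epsilon_H/2$, and $d$ is of type SOL by \eqref{nc}. From
\eqref{taylor}, \eqref{sol} and $L\|d\|\le\epsilon_H$ we get
\[
\|\nabla F(x+d)\|\le\|(H+2\epsilon_HI)d+g\|+2\epsilon_H\|d\|+\frac L2\|d\|^2
\le3\epsilon_H\|d\|\le\epsilon_g.
\]
The next iteration therefore calls the oracle, and either stops or takes a step of
type NC. We have just seen that such a step cannot be short. Hence no two
consecutive steps are short.

By \eqref{test}, every step decreases $F$, and a long step does so by at least
$\eta\epsilon_H\ell^2/4$. So there are at most $N:=4D/(\eta\epsilon_H\ell^2)$ long
steps and at most $N+1$ short ones. They are followed by one final iteration, at
which $\|g\|\le\epsilon_g$.
\end{proof}

\subsection{Proof of the main result in Section~\ref{sec:al}}\label{sec:pf-al}

The hypotheses of Theorem~\ref{thm:main} are in force, and $k$ denotes any
iteration that Algorithm~\ref{alg:al} reaches. Note that $\|\lambda^k\|\le\Lambda$ and
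$\rho_k\ge\rho_0$. Since $F_k(z)=f(z)$, the starting point of each subproblem
satisfies $F_k(u^0)\le\fh$. We will also use the formula
\begin{equation}\label{hess}
\nabla^2F_k=\nabla^2f+\sum_{i=1}^m(\lambda_i^k+\rho_k\tc_i)\nabla^2c_i
+\rho_k\nabla c\,\nabla c^T.
\end{equation}

\begin{lemma}\label{lem:sub}
\begin{enumerate}[{\rm(i)}]
\item If $F_k(x)\le\fh$, then $\rho_k\|\tc(x)\|^2\le\rho_0\delta_c^2$ and $x\in\cS$.
\item $F_k$ and $u^0$ satisfy Assumption~\ref{asp:F} with $D=\cO(1)$ and
$L=\cO(\rho_k)$, and with $L=\cO(1)$ if $c$ is affine. Moreover,
$\|\nabla^2F_k\|=\cO(\rho_k)$ on $\cS$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Let $a:=\|\tc(x)\|$. Completing the square and using \eqref{rho0}, we find
\begin{equation}\label{level}
\fh\ge F_k(x)\ge f(x)-\Lambda a+\rho_ka^2/2\ge f(x)-\delta_f.
\end{equation}
As $\|c(x)\|\le1+a$, Assumption~\ref{asp:main}(b) gives
$f(x)\ge\fl-\gamma-\gamma a^2$. With the first two inequalities in \eqref{level},
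this yields
\[
\rho_ka^2\le2\gamma a^2+2\Lambda a+2\Delta.
\]
If $a>\delta_c$, dividing by $a^2$ and using \eqref{rho0} would give $\rho_k<\rho_0$.
So $a\le\delta_c$, and the right-hand side is at most $\rho_0\delta_c^2$ by
\eqref{rho0}. Finally, $\|c(x)\|\le1+\delta_c$ and \eqref{level} show that $x\in\cS$.

(ii) By (i) and \eqref{level}, we may take $D=\fh+\delta_f-\min_{\cS}f$. Fix
$\beta>0$ such that the compact set $\cS':=\{x:{\rm dist}(x,\cS)\le\beta\}$ lies in
$\Omega$. The functions $\nabla^2f$, $\nabla^2c_i$, $\nabla c$ and $\tc$ are bounded
and Lipschitz continuous on $\cS'$, the last two because they are $C^1$ on $\bR^n$.
These bounds are uniform in $z$, since $\|c(z)\|\le1$. By \eqref{hess}, the norm of
$\nabla^2F_k$ and its Lipschitz constant $L'$ on $\cS'$ are $\cO(\rho_k)$. If $c$ is
affine, then $\nabla^2F_k-\nabla^2f$ is constant and $L'=\cO(1)$. In view of (i), we
may take $L=\max\{2,1/\beta,L'\}$.
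\end{proof}

Theorem~\ref{thm:inner} thus applies to every subproblem. In particular, $x^{k+1}$
exists, $F_k(x^{k+1})\le\fh$ and $\|\nabla F_k(x^{k+1})\|\le1$, and all inner
iterates lie in $\cS$.

\begin{lemma}\label{lem:outer}
We have $\rho_k=\cO(\epsilon_1^{-p})$ and $k=\cO(\log^2(2/\epsilon_1))$.
\end{lemma}

\begin{proof}
Let $a_k:=\|\tc(x^{k+1})\|$. There is a constant $C$ such that
\begin{equation}\label{ak}
a_k\le\delta_c\qquad\text{and}\qquad\rho_ka_k^p\le C.
\end{equation}
Lemma~\ref{lem:sub}(i) gives the first inequality, and the second when $p=2$.
Under the GLICQ, the smallest singular value of $\nabla c$ has a minimum $\sigma>0$
on the compact set $\cS$. Evaluating at $x^{k+1}$, we obtain the case $p=1$:
\[
\sigma\rho_ka_k\le\|\rho_k\nabla c\,\tc\|=\|\nabla F_k-\nabla f-\nabla c\,\lambda^k\|
\le1+\max_{\cS}\,(\|\nabla f\|+\Lambda\|\nabla c\|).
\]

Let $K:=\lceil1/\log_2r\rceil\ge1$. If $k\le K$, then $\rho_k\le r^K\rho_0$ and both
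claims hold, so let $k>K$. Each iteration $i=K,\dots,k-1$ had $\nu_i=1$ and did not
stop. Hence $\|c(x^{i+1})\|>\epsilon_1$, and so $a_i>\epsilon_1/2$.

Let $J=\cO(\log(2/\epsilon_1))$ be the least positive integer with
$\alpha^J\delta_c\le\epsilon_1/2$. Any $J$ consecutive iterations $i+1,\dots,i+J$
among $K,\dots,k-1$ include a penalty increase, since otherwise
$a_{i+J}\le\alpha^Ja_i\le\epsilon_1/2$. Combining this with \eqref{ak} at iteration
$k-1$ gives
\[
\rho_0\,r^{\lfloor(k-K)/J\rfloor}\ \le\ \rho_k\ \le\ r\rho_{k-1}\ \le\
rC(2/\epsilon_1)^p.
\]
This bounds $\rho_k$. Taking logarithms of the two ends gives
$k=\cO(J\log(2/\epsilon_1))$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
(i) This is contained in Lemma~\ref{lem:outer}.

(ii) Since $0\le\nu_k\le1$, the tolerances of each subproblem satisfy
\[
\epsilon_H\ge\epsilon_2,\qquad
\epsilon_g^{-2}\epsilon_H=(\epsilon_1^{-2}\epsilon_2)^{\nu_k}
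\le\max\{1,\epsilon_1^{-2}\epsilon_2\}.
\]
By \eqref{inner}, each subproblem therefore takes
$\cO(\max\{L^2\epsilon_2^{-3},\epsilon_1^{-2}\epsilon_2\})$ iterations.
Lemmas~\ref{lem:sub} and \ref{lem:outer} give $L=\cO(1)$ for affine $c$ and
$L=\cO(\epsilon_1^{-p})$ in general. As
$\epsilon_1^{-2}\epsilon_2\le\epsilon_1^{-2p}\epsilon_2^{-3}$, the count is $\cO(T)$
either way. Now multiply by the bound in (i).

(iii) An inner iteration evaluates one gradient and calls one subroutine, with
$\|H\|=\cO(\rho_k)=\cO(\epsilon_1^{-p})$ and $\varepsilon\ge\epsilon_2$. The claim
follows from \eqref{cost} and (ii).

(iv) At termination $(\epsilon_g,\epsilon_H)=(\epsilon_1,\epsilon_2)$. The output
$(x,\lambda)=(x^{k+1},\tilde\lambda^{k+1})$ has $\|c(x)\|\le\epsilon_1$ and
$\nabla f(x)+\nabla c(x)\lambda=\nabla F_k(x)$, so \eqref{first} holds. If the last
certificate is true, then $\nabla^2F_k(x)\succeq-\epsilon_2I$. Restricting
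\eqref{hess} to directions $d$ with $\nabla c(x)^Td=0$ then gives \eqref{second}.

For the final assertion, note that the proofs of (i) and (ii) do not involve the
confidence parameters. Thus $j=\tO(T)$, and only the logarithmic factor in (iii)
changes. Given the past, the $j$th call issues a false certificate with
probability at most $\delta/(j(j+1))$. These numbers sum to at most $\delta$.
\end{proof}

\begin{remark}
Although the main theorem does not need it, Theorem~\ref{thm:inner} also holds
under the smoothness hypothesis of \cite[Theorem 3.1]{HLP}, namely that $\nabla^2F$
is $L$-Lipschitz (with $L\ge2$) on a convex open set $\Omega$ containing
$\{x:F(x)\le F(u^0)\}$. In that setting \eqref{taylor} is valid whenever
$x+s\in\Omega$. For $0\le t\le\min\{1,R/\|d\|\}$, the proof of Lemma~\ref{lem:ls}
shows that $x+td\in\Omega$ implies $F(x+td)\le F(x)$, and the converse holds by the
choice of $\Omega$. The set of such $t$ contains $0$ and is both open and closed in
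this interval, so it is the whole interval. Hence \eqref{taylor} holds wherever we
used it.
\end{remark}

\section{Future work}\label{sec:future}

The proof shows where the exponents come from. The acceptance radius is of order
$\epsilon_2/\rho_k$, so a long step gains at least a multiple of
$\epsilon_1^{2p}\epsilon_2^3$. This radius is derived from the Lipschitz constant of
$\nabla^2F_k$ alone and ignores the least squares form of the penalty term. We have
not addressed whether the exponents $7/2$ and $11/2$ are sharp for
Algorithm~\ref{alg:al}. A version of Lemma~\ref{lem:ls} that uses this form would
be the natural way to lower them.

\end{document}
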